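\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,lmodern,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tthr}{t_{\mathrm{thr}}}
\newcommand{\topt}{t_{\mathrm{opt}}}
\newcommand{\tadm}{t_{\mathrm{adm}}}

\title{Non-Adaptive Queries and Thresholds:\\ A Short Proof via Midpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the problem of choosing a lightest feasible set when each weight
is only known to lie in an interval. A set of elements is an \emph{admissible
query} if, whatever their weights turn out to be, some feasible set is optimal
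for all values of the remaining weights. D\"urr, Merino, Soto and Verschae
proved that finding a cheapest admissible query is essentially equivalent to
computing two thresholds for each element.

We give a shorter proof of this equivalence, with the same generality and
running times. We take a set that is optimal when the unqueried weights are at
the midpoints of their intervals, and check that it stays optimal as these
weights move to their true values one at a time. This replaces the coloring,
the perturbation argument and the large artificial weights of the original
proof.
\end{abstract}

\maketitle

\section{Introduction}

This note is about set selection when the weights are known only
approximately. We fix a finite set $E$ and a nonempty family
$\cF\subseteq 2^E$ of \emph{feasible sets}. For $w\in\RR^E$, write
$w(S):=\sum_{e\in S}w_e$ and $\OPT(w):=\min_{S\in\cF}w(S)$. A feasible set
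that attains this minimum is \emph{optimal for $w$}. The family $\cF$ is
arbitrary; spanning trees, $s$-$t$ paths and perfect matchings are typical
examples.

Each element $e$ comes with an \emph{uncertainty interval} $I_e=[\ell_e,h_e]$,
which may be a single point. Its \emph{midpoint} is $m_e:=(\ell_e+h_e)/2$.
A \emph{realization} is a vector in the box $\prod_{e\in E}I_e$.

\subsection{Admissible queries}

The true weights form an unknown realization. We may choose one set
$Q\subseteq E$ and learn the true weights on $Q$, paying $\sum_{e\in Q}c_e$
for given costs $c\in\RR^E$. Afterwards, a feasible set is \emph{universally
optimal} if it is optimal for every realization that agrees with the answers.
The query $Q$ is \emph{admissible} if such a set exists for all possible
answers. We want an admissible query of minimum cost and, once it is answered,
a universally optimal set.

Paying to resolve uncertain data goes back to Kahan~\cite{Kah91}; the
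survey~\cite{EH15} covers the adaptive version. Merino and Soto~\cite{MS19}
solved the one-round problem above for matroids, and showed that for intervals
the minimal admissible query is unique. D\"urr, Merino, Soto and
Verschae~\cite{DMSV24} then treated arbitrary families $\cF$ by means of
thresholds.

\subsection{The two thresholds of an element}

Split the feasible sets according to whether they contain $e$, and let
\begin{align*}
\OPT^{-e}(w)&:=\min\{w(S)\mid S\in\cF,\ e\notin S\},\\
\OPT^{+e}(w)&:=\min\{w(S-e)\mid S\in\cF,\ e\in S\},
\end{align*}
where $\min\emptyset=+\infty$. At least one of the two values is finite. The
\emph{threshold} of $e$ is
\[
T_e(w):=\OPT^{-e}(w)-\OPT^{+e}(w)\in[-\infty,+\infty].
\]
It does not depend on $w_e$, and it is the weight at which $e$ leaves the
optimal sets. The notion is familiar from the isolation lemma~\cite{MVV87}.
Following~\cite{DMSV24}, the \emph{thresholds of inclusion and exclusion} are
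\[
T^+_e:=\inf_w T_e(w)\qquad\text{and}\qquad T^-_e:=\sup_w T_e(w),
\]
where $w$ ranges over the realizations. Neither depends on $I_e$.

\subsection{Our contribution}

We give a short, self-contained proof of the equivalence
in~\cite[Theorems 10 and 12]{DMSV24}.\footnote{Statement numbers and
comparisons refer to the 2024 arXiv version. We have not seen the full text of
the proceedings version. The algorithms and hardness results for particular
families $\cF$ in that paper are not revisited here.} It has two parts.
\begin{itemize}
\item The thresholds yield a minimum cost admissible query in linear time.
One optimization call then yields a universally optimal set (see
Theorem~\ref{thm:forward}).
\item Logarithmically many admissibility tests locate the thresholds of an
element to any given additive precision (see Theorem~\ref{thm:backward}).
\end{itemize}

The main difficulty is to show that it suffices to query the elements $e$ for
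which $(\ell_e,h_e)$ meets $[T^+_e,T^-_e]$. The original proof colors the
other uncertain elements blue or red, according to whether they can safely be
included or excluded. Because of ties, it must then show that all these
choices can be made at once. It does so by perturbing the weights and bounding
the resulting error~\cite[Lemma 8]{DMSV24}. Finally, it gives the colored
elements weights $\pm M$ for a large $M$, and compares the optimum of this
auxiliary instance with the true one.

Our proof needs none of these three steps. If the threshold of $e$ lies
outside $(\ell_e,h_e)$, then moving the weight of $e$ away from its midpoint
keeps every optimal set optimal (Lemma~\ref{lem:one}). Applying this once to
each unqueried element shows that a universally optimal set exists, and also
finds it. The necessity of the queries and the binary search in the second
part follow the ideas of~\cite{DMSV24}; we prove them in full as well.

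The algorithm also becomes simpler, and its only optimization call is on a
realization. For shortest paths with nonnegative intervals, for instance, that
call is to Dijkstra's algorithm, whereas the weights $-M$ would introduce
negative edges.

\subsection{Further related work}

Both ingredients of our argument have been used before. The results below are
cited for credit, and our proofs do not rely on them.

\textbf{Midpoints.}
Kasperski and Zieli\'nski~\cite{KZ06} showed that an optimal set for the
midpoint weights is a $2$-approximation for min-max regret. It is therefore
universally optimal provided that some set is; for matroids, this use of their
result is noted in~\cite[Remark 3.12]{MS19}. Here the existence of such a set
is what has to be proved.

\textbf{Sufficient coordinates.}
Changing one coordinate at a time is the standard hybrid argument. It shows
that a function on a finite product of sets is determined by the coordinates
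that can individually affect it; see Simas~\cite[Proposition 2.11]{Sim26} for
this fact in the context of optimal decisions. Bennouna, Bennouna, Amin and
Ozdaglar~\cite{BBAO26} use optimality cones to characterize the linear
measurements that determine the optimal solutions of a linear program, when
the costs lie in a relatively open convex set. Both characterizations concern
the recovery of \emph{all} optimal solutions. For closed intervals this can
require more queries than admissibility does, as the example after
Lemma~\ref{lem:char} shows.

\section{Preliminaries on thresholds}

We need one fact about a single varying weight, and one about the range of
$T_e$.

\subsection{When one weight varies}

Fix $w\in\RR^E$ and $e\in E$, and let $w^x$ be $w$ with coordinate $e$
replaced by $x$. The best set either avoids $e$ or contains it, so
\begin{equation}\label{eq:opt}
\OPT(w^x)=\min\bigl\{\OPT^{-e}(w),\ \OPT^{+e}(w)+x\bigr\}.
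\end{equation}
Comparing the two terms, we see that
\begin{equation}\label{eq:switch}
\text{every set optimal for $w^x$ contains $e$ if $x<T_e(w)$,
and avoids $e$ if $x>T_e(w)$.}
\end{equation}

\begin{lemma}\label{lem:one}
Suppose that $T_e(w)\notin(\ell_e,h_e)$. If $S$ is optimal for $w^{m_e}$, then
$S$ is optimal for $w^x$ for every $x\in I_e$.
\end{lemma}

\begin{proof}
Since $T_e(w)\le\ell_e$ or $T_e(w)\ge h_e$, the same term attains the minimum
in~\eqref{eq:opt} throughout $I_e$. Hence $w^x(S)-\OPT(w^x)$ is an affine
function of $x\in I_e$. It is nonnegative and vanishes at the midpoint, so it
vanishes on all of $I_e$.
\end{proof}

\subsection{When all weights vary}

We now let $w$ range over the whole box.

\begin{observation}\label{obs:range}
The values of $T_e$ on the realizations form exactly the interval
$[T^+_e,T^-_e]$.
\end{observation}

\begin{proof}
If $e$ lies in all feasible sets or in none, then $T_e$ is constantly
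$+\infty$ or constantly $-\infty$. Otherwise $T_e$ is a difference of two
minima of finitely many linear functions. It is then continuous, and maps the
compact connected box of realizations onto a closed interval.
\end{proof}

\section{From thresholds to queries and back, via midpoints}

Both reductions come from a description of the admissible queries in terms of
the set
\[
U:=\bigl\{e\in E \bigm| (\ell_e,h_e)\cap[T^+_e,T^-_e]\ne\emptyset\bigr\}.
\]
Explicitly, $e\in U$ if and only if $\ell_e<h_e$, $T^+_e<h_e$ and
$\ell_e<T^-_e$.

\subsection{Thresholds determine the admissible queries}

Given the answers to a query $Q$, their \emph{midpoint completion} is the
realization that agrees with them on $Q$ and has weight $m_e$ at every
$e\notin Q$.

\begin{lemma}\label{lem:char}
A query $Q$ is admissible if and only if $U\subseteq Q$. In that case, for any
answers, every set that is optimal for their midpoint completion is
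universally optimal.
\end{lemma}

\begin{proof}
Suppose that $e\in U\setminus Q$. By Observation~\ref{obs:range}, some
realization $w$ has $\ell_e<T_e(w)<h_e$. Replacing $w_e$ by $\ell_e$ and by
$h_e$ gives two realizations that agree on $Q$. By~\eqref{eq:switch}, no set
is optimal for both. Thus $Q$ is not admissible.

Suppose now that $U\subseteq Q$. Fix the answers, let $S$ be optimal for their
midpoint completion, and let $w$ be any realization that agrees with them.
Starting from the midpoint completion, go through the elements $e\notin Q$ one
at a time, and change the weight of $e$ from $m_e$ to $w_e$. At each step the
current vector is a realization and $e\notin U$, so the current threshold of
$e$ lies outside $(\ell_e,h_e)$. By Lemma~\ref{lem:one}, the set $S$ remains
optimal. The last vector is $w$, so $S$ is optimal for $w$.
\end{proof}

An arbitrary completion would not do. Let $E=\{e,f\}$ and
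$\cF=\{\{e\},\{f\}\}$, with $I_e=[0,1]$ and $I_f=[1,2]$. The set $\{e\}$ is
always optimal, so the empty query is admissible. The set $\{f\}$ is optimal
for the realization $(1,1)$ and for no other. In particular, one would have to
query both elements to be sure of learning all optimal sets.

Lemma~\ref{lem:char} translates directly into an algorithm.

\begin{mdframed}
\begin{algo}[Query, then optimize at the midpoints]\label{alg:mid}
\leavevmode
\begin{enumerate}
\item Compute all thresholds, and from them the set $U$.
\item Query $Q:=U\cup\{e\in E\mid c_e<0\}$.
\item Return a set that is optimal for the midpoint completion of the answers.
\end{enumerate}
\end{algo}
\end{mdframed}

In the running times below, arithmetic operations have unit cost. We write
$\topt$ for the time needed to read a vector $w\in\RR^E$ and find a set that
is optimal for it.

\begin{theorem}[{\cite[Theorem 10]{DMSV24}}]\label{thm:forward}
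If all thresholds of an instance can be computed in time $\tthr$, then a
minimum cost admissible query can be found in time $\cO(\tthr+|E|)$. Given its
answers, a universally optimal set can be found in time $\cO(\topt+|E|)$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:mid} queries a cheapest superset of $U$, so it is correct
by Lemma~\ref{lem:char}. Apart from computing the thresholds and making one
optimization call, it spends constant time per element.
\end{proof}

\subsection{Admissibility tests determine the thresholds}

Fix $e\in E$ and let $K:=\sum_{f\in E-e}(|\ell_f|+|h_f|)$. An
\emph{admissibility test} decides whether $E-e$ is admissible, for an interval
$I_e$ of our choice. One minimum cost query computation performs this test.
Indeed, give $e$ cost $1$ and all other elements cost $0$. By
Lemma~\ref{lem:char}, the minimum cost is $0$ exactly when $e\notin U$, that
is, exactly when $E-e$ is admissible.

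\begin{theorem}[{\cite[Theorem 12]{DMSV24}}]\label{thm:backward}
Suppose that an admissibility test takes time $\tadm$, and let $\delta>0$. In
time $\cO(\tadm\log(2K/\delta)+\topt)$, with the logarithm read as at
least~$1$, we can decide whether the thresholds of $e$ are both $+\infty$,
both $-\infty$, or both finite. In the last case we also obtain
$a,b\in[-K,K]$ with $T^+_e\in[a,a+\delta]$ and $T^-_e\in[b,b+\delta]$.
\end{theorem}

\begin{proof}
If $T_e$ is finite, then each of its values is the difference of the weights
of two subsets of $E-e$, so $-K\le T^+_e\le T^-_e\le K$. Take any realization
and optimize twice, with the weight of $e$ replaced by $K+1$ and by $-K-1$.
By~\eqref{eq:switch}, the first optimal set contains $e$ exactly when
$T_e\equiv+\infty$, and the second avoids $e$ exactly when $T_e\equiv-\infty$.

Assume that the thresholds are finite, and let $\alpha\in[-K,K]$. Changing
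$I_e$ does not change $T^+_e$ or $T^-_e$, so Lemma~\ref{lem:char} gives
\begin{align*}
E-e\text{ is admissible with }I_e=[-K-1,\alpha]
  &\iff \alpha\le T^+_e,\\
E-e\text{ is admissible with }I_e=[\alpha,K+1]
  &\iff T^-_e\le\alpha.
\end{align*}
We can therefore locate each threshold by bisecting $[-K,K]$, with one test
per halving. After $\lceil\log_2(2K/\delta)\rceil$ halvings each (none if
$2K\le\delta$), the two remaining intervals have length at most $\delta$. We
return their left endpoints as $a$ and $b$.
\end{proof}

\section{Open Questions}

We close with two settings that the argument does not reach.

Observation~\ref{obs:range} uses that the uncertainty sets are intervals, and
without this assumption there need not be a least admissible query. For
spanning trees of a triangle with weights in $\{0,1\}$, every pair of edges is
admissible, while the empty set is not. Merino and Soto~\cite{MS19} give this
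example and describe the admissible queries of matroids for arbitrary
uncertainty sets. Which other families $\cF$ allow such a description?

One may also accept a set whose weight is always within $\varepsilon$ of the
optimum. Small losses can then accumulate as the weights move one at a time,
so the elements can no longer be judged separately. When can a cheapest query
for this relaxed goal be approximated efficiently?

\end{document}
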